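\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Prob}{Prob}

\title{On the Curvature of Wide Linear Networks\\
Along the Gradient: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The curvature of a network's loss along its gradient has two parts: (i) a
nonnegative Gauss-Newton term, and (ii) a term proportional to
$g^\top\hat Hg$, where $g$ and $\hat H$ are the gradient and Hessian of the
output. Littwin and Wolf estimated the variance of $g^\top\hat Hg$ in random
linear networks, and deduced that the first part dominates at large width.

We give a short proof, which consists of one matrix identity and one lemma on
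sample covariances. It yields matching upper and lower bounds with explicit
constants, for non-Gaussian weights, unequal widths and growing depth. At
fixed depth and proportional widths, these bounds are the estimate of Littwin
and Wolf. In general their formula needs a correction, which the same proof
supplies.
\end{abstract}

\section{Introduction}
The loss of a deep network is not convex, but a gradient step probes its
curvature in one direction only. Littwin and Wolf~\cite{lw} measured the
curvature in this direction and found it to be mostly positive in wide
networks. Their explanation is a theorem on linear networks at
initialization, with $L$ layers of widths $n_1,\dots,n_L$ and input dimension
$n_0$. It asserts that $g^\top\hat Hg$ has mean zero and that, when
$\min_{l<L}n_l\gg L$,
\begin{equation}\label{eq:lw}
\E\big((g^\top\hat Hg)^2\big)
=\Theta\Big(\frac{\sum_{k,k'=1}^Ln_kn_{k'}}{n_0^3}\Big).
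\end{equation}
Their derivation expands the square over four layer indices and eight unit
indices, and follows a representative term through the layers to leading
order.

A second line of work treats such quantities combinatorially. Dyer and
Gur-Ari~\cite{dg} bound this second moment from above, for Gaussian weights
and fixed depth, by counting loops in Feynman diagrams. Sums over paths give
the order in the width of the Taylor terms of piecewise linear
networks~\cite{hyper}, and the mean of the first update of the tangent kernel
at finite depth and width~\cite{hn}.

Our proof needs no diagrams, paths or entries of the Hessian. We write
$g^\top\hat Hg$ as a sum, over pairs of layers, of products of five
\emph{independent} factors. The second moment of each product, and its
correlation with the output, then factor exactly. The triangle inequality
turns the former into an upper bound, and the Cauchy--Schwarz inequality
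turns the latter into a lower bound.

\subsection{Terminology}
The network has $L\ge2$ layers $y_l=W_ly_{l-1}$, where
$W_l\in\mathbb R^{n_l\times n_{l-1}}$, $n_L=1$, and the input $y_0$ is a
fixed unit vector. Its output is $f=y_L$. The gradient and Hessian of $f$
with respect to all the weights are $g$ and $\hat H$, and we write
\[
Q=g^\top\hat Hg .
\]
A twice differentiable loss $\mathcal L(f)$ has the Hessian
$\mathcal H=\mathcal L''(f)gg^\top+\mathcal L'(f)\hat H$. Its curvature along
the gradient is $\hat g^\top\mathcal H\hat g$, where $\hat g=g/\|g\|$ (and
$\hat g=0$ if $g=0$). Matrices carry the Frobenius norm and inner product.

\section{Observations}
Two points about Eq.~\eqref{eq:lw} determine the form of our statement.

The first is that it cannot hold for all large widths. For $L=2$, the
gradients in the two layers are $W_2^\top y_0^\top$ and $y_1^\top$, so that
$Q=2y_1^\top W_2^\top y_0^\top y_0=2f$. With weights of variance $1/n_{l-1}$
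this gives $\E Q^2=4/n_0$, whereas Eq.~\eqref{eq:lw} predicts the order
$n_1^2/n_0^3$. The two agree only if $n_1=\Theta(n_0)$. We therefore
determine the true order of $\E Q^2$, and read off Eq.~\eqref{eq:lw} from it.

The second concerns the weights. In~\cite{lw}, their second, fourth and sixth
moments are all said to be approximately $1/n_{l-1}$. The usual
initializations, which that paper means to include, have instead a $p$-th
moment of order $n_{l-1}^{-p/2}$. We cover both readings by letting the
normalized sixth moment depend on the widths.

\section{Analysis}
All weights are independent. The entries of $W_l$ share a symmetric
distribution with variance $v_l>0$ and sixth moment at most $\kappa^2v_l^3$,
where $\kappa\ge1$. For Gaussian weights, $\kappa^2=15$.

\subsection{Overview}
Two layers $l<k$ cut the rest of the network into three independent blocks:
\[
y_{l-1}=W_{l-1}\cdots W_1y_0,\qquad
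P_{lk}=W_{k-1}\cdots W_{l+1},\qquad
a_k=W_{k+1}^\top\cdots W_L^\top ,
\]
where empty products are identities. Setting $\phi(M)=MM^\top M$, we will see
that
\begin{equation}\label{eq:key}
f=a_k^\top W_kP_{lk}W_l\,y_{l-1},\qquad
Q=2\sum_{l<k}X_{lk},\qquad
X_{lk}=\phi(a_k)^\top W_k\,\phi(P_{lk})\,W_l\,\phi(y_{l-1}).
\end{equation}
That is, $X_{lk}$ is the output of the network after each block has had its
singular values cubed. It remains only to estimate the fourth and sixth
moments of the singular values of a block, and one lemma does so for all
three blocks.

\subsection{Main Results}
The result is expressed through the following quantities:
\[
V=\E f^2=\prod_{l=1}^Ln_lv_l,\qquad
\beta_{lk}=\sum_{i=l}^{k-1}\frac1{n_i},\qquad
\beta=\beta_{1L},\qquad
S=\sum_{1\le l<k\le L}\frac{\beta_{lk}}{v_lv_k}.
\]

\begin{theorem}\label{thm:1}
For every depth $L\ge2$ and all widths, $\E(g^\top\hat Hg)=0$ and
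\[
\frac{4}{(1+\beta)^2}\,V^3S^2\;\le\;\E\big((g^\top\hat Hg)^2\big)
\;\le\;144\,e^{18\kappa\beta}\,V^3S^2 .
\]
\end{theorem}

This gives the estimate of Littwin and Wolf under both readings of their
moment assumption. In particular, it covers the widths $n_l=nm_l$ to which
they apply it.

\begin{corollary}\label{cor:1}
Fix $L$. Let the weights of layer $l$ have variance $\Theta(1/n_{l-1})$ and
sixth moment $O(1/n_{l-1})$, and let $n_0,\dots,n_{L-1}=\Theta(n)$. Then
Eq.~\eqref{eq:lw} holds. For $L\ge3$, the condition on $n_0$ can be relaxed
to $n_0=O(n)$.
\end{corollary}

Indeed, here we may take $\kappa=O(n)$, while $\beta=O(1/n)$ and
$V=\Theta(1/n_0)$. The term $(l,k)$ of $S$ is $\Theta(n_{l-1})$, so
$S=\Theta(n)$. Both sides of Eq.~\eqref{eq:lw} thus have order $n^2/n_0^3$.

Thm.~\ref{thm:1} also settles the rest of the range $\min_{l<L}n_l\gg L$ for
the usual initializations. If $v_l=1/n_{l-1}$ and all hidden widths are at
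least $L$, then $\beta\le1$ and
\begin{equation}\label{eq:true}
\E\big((g^\top\hat Hg)^2\big)=\Theta\Big(\frac{S^2}{n_0^3}\Big),\qquad
S=\sum_{1\le l\le i<k\le L}\frac{n_{l-1}n_{k-1}}{n_i},
\end{equation}
with constants that depend on $\kappa$ alone. For bounded $\kappa$,
Eq.~\eqref{eq:lw} is therefore true exactly when $S=\Theta(\sum_kn_k)$. For
example, if all hidden widths equal $n$, then $S=\binom L2n_0+\binom L3n$. So
Eq.~\eqref{eq:lw} fails at every depth when $n_0/n\to\infty$. When $n_0=n$,
the variance has order $L^6/n$ rather than $L^2/n$, so the constants in
Cor.~\ref{cor:1} must depend on $L$.

We next deduce that the curvature of the loss is positive. Let
$K=\E\|g\|^2=V\sum_l1/v_l$.

\begin{theorem}\label{thm:2}
Suppose that $\mathcal L''\ge\alpha>0$ and $|\mathcal L'|\le\lambda$ on
$[-1,1]$. Let $0<\epsilon<\alpha K$, $\eta=(\alpha K-\epsilon)/2$ and
$\delta=\Prob(\|g\|^2\le K-\eta/\alpha)$. Then
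\[
\Prob\big(\hat g^\top\mathcal H\hat g>\epsilon\big)
\ge1-V-\delta-\frac{4\lambda^2\,\E Q^2}{\eta^2K^2},
\qquad\text{and}\qquad
\delta\le\frac{\alpha^2K^2}{\eta^2}\big(e^{12\kappa\beta}-1\big).
\]
\end{theorem}

Take $v_l=1/n_{l-1}$ and $n_l=nm_l$ for $l<L$, and let $n$ grow with
$L$, $\kappa$, $\epsilon$ and the $m_l$ fixed. Then $K=\sum_{l<L}m_l/m_0$,
and the curvature exceeds $\epsilon$ with probability $1-O(1/n)$. This is
Thm.~2 of~\cite{lw} with three repairs: $|\mathcal L'|$ is bounded from
above, $\epsilon$ is kept below $\alpha K$, and a union bound replaces a
product of probabilities. The concentration of $\|g\|^2$, which is assumed
there, follows here from the lemma used for Thm.~\ref{thm:1}.

For a batch, \cite{lw} also considers $g^{u\top}\hat H^vg^u$, where the
gradient and Hessian are evaluated at different unit inputs. The zero mean
and the upper bound of Thm.~\ref{thm:1} hold for it unchanged (see the end of
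Appendix~\ref{app:1}). The lower bound need not, since for $L=2$ and
orthogonal inputs this quantity vanishes.

\section{Discussion}
Apart from~\cite{lw}, the closest works are~\cite{dg} and~\cite{hn}. The last
row of Table~1 in~\cite{dg} is our second moment, in the tangent kernel
parameterization and at fixed input dimension. The methods of both papers
reach quantities and nonlinear networks that ours does not. We take the
parameter $\beta$ from Hanin and Nica~\cite{hn}. Their mean kernel update is
the ReLU analogue of the correlation $\E(Qf)$ in our lower bound, and it
already contains weighted versions of the sums $\beta_{lk}$.

Our tools are also familiar. Chizat and Netrapalli~\cite{cn} average over an
independent isotropic vector to relate a gradient step to spectral moments of
a kernel built from Jacobians. The limiting singular value moments of
products of rectangular random matrices are the Fuss--Narayana
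polynomials~\cite{ls}. Lemma~\ref{lem:1} is a finite width estimate for the
second and third of these moments, and Eq.~\eqref{eq:rho} in its proof is an
inequality of Rosenthal's type~\cite{ros}. None of these results is assumed
below. To our knowledge, what is new is the reduction through
Eq.~\eqref{eq:key}, and the resulting order in Eq.~\eqref{eq:true}.

The argument relies on the independence of the three blocks. With a
nonlinearity, the Jacobians depend on the earlier activations, and we do not
know whether an equally short proof exists in that case.

\appendix
\section{Proof of Thm.~1}\label{app:1}
For a random matrix $M$ with $0<\E\|M\|^6<\infty$, define
\[
\Sigma_M=\frac{M^\top M}{\E\|M\|^2},\qquad
q(M)=\E\tr(\Sigma_M^2),\qquad
t(M)=\sqrt{\E\tr(\Sigma_M^3)},\qquad
s(M)=\sqrt{\E(\tr\Sigma_M)^3}.
\]
Note that $t(M)\le s(M)$, and that $q(M)\ge1$ if $M$ is a vector.

\begin{lemma}\label{lem:1}
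Let $U$ be a weight matrix or its transpose. If $U$ has $d$ rows and is
independent of $M$, then
\[
1-q(UM)\le\Big(1-\frac1d\Big)\big(1-q(M)\big),\quad
s(UM)\le e^{9\kappa/d}s(M),\quad
t(UM)\le e^{9\kappa/d}\Big(t(M)+\frac{6s(M)}d\Big).
\]
\end{lemma}

\begin{proof}
Rescale so that $\E\|M\|^2=1$ and the entries of $U$ have variance $1$, and
write $\Sigma,q,t,s$ for the values at $M$. Given $M$, the rows of $UM$ are
independent copies $z_1,\dots,z_d$ of a vector $z$ with
$\E(zz^\top\mid M)=\Sigma$, and $\Sigma_{UM}=\frac1d\sum_iz_iz_i^\top$ is
their sample covariance. Squaring it gives
$q(UM)=(1-\frac1d)q+\frac1d\E\|z\|^4$. The first claim follows, since
$\E\|z\|^4\ge(\E\|z\|^2)^2=1$.

Now cube it, and group the terms according to whether they involve three, two
or one of the $z_i$. With $\rho^2=\E\|z\|^6$,
\[
t(UM)^2\le t^2+\frac3d\,\E\big(\|z\|^2z^\top\Sigma z\big)+\frac{\rho^2}{d^2}
\le\Big(t+\frac{3\rho}{2d}\Big)^2 ,
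\]
because $\E\|\Sigma z\|^2=t^2$, so that the middle expectation is at most
$\rho t$ by Cauchy--Schwarz. The same computation, with the scalars $\|z_i\|$
and $\tr\Sigma$ in place of $z_i$ and $\Sigma$, gives
$s(UM)\le s+\frac{3\rho}{2d}$.

To bound $\rho$, write $z=\sum_ju_jr_j$, where $u$ is a row of $U$ and the
$r_j$ are the rows of $M$. Put $p_m=\sum_j\|r_j\|^{2m}$. A mixed moment of
the $u_j$ vanishes unless all its exponents are even, and so it is never
negative. Also $\E u_j^4\le(\E u_j^2\,\E u_j^6)^{1/2}\le\kappa$. Hence
\[
\E\big(\|z\|^6\mid M\big)
\le\E\Big(\big(\textstyle\sum_ju_j\|r_j\|\big)^6\,\Big|\,M\Big)
\le15p_1^3+15\kappa p_1p_2+\kappa^2p_3 .
\]
Here $p_1=\tr\Sigma$, and
$p_3=\sum_j((MM^\top)_{jj})^3\le\tr(\Sigma^3)$ by Jensen's inequality. By
Cauchy--Schwarz, $p_2^2\le p_1p_3$, and then
$\E(p_1p_2)\le\E\sqrt{p_1^3p_3}\le st$. Therefore
\begin{equation}\label{eq:rho}
\rho^2\le15s^2+15\kappa st+\kappa^2t^2\le(4s+2\kappa t)^2 .
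\end{equation}
So each of $s$ and $t$ increases by at most $(6s+3\kappa t)/d$. As $t\le s$
and $\kappa\ge1$, the last two claims follow.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:1}]
\emph{The identity.} The gradient of $f$ in $W_l$ is
$g_l=a_ly_{l-1}^\top$. Since $f$ is linear in each layer, its second
derivative in the direction $g$ is
\[
Q=2\sum_{l<k}a_k^\top g_kP_{lk}\,g_l\,y_{l-1}
=2\sum_{l<k}\|a_k\|^2\,\big(a_l^\top P_{lk}^\top y_{k-1}\big)\,\|y_{l-1}\|^2 .
\]
Substituting $a_l^\top=a_k^\top W_kP_{lk}$ and $y_{k-1}=P_{lk}W_ly_{l-1}$
gives Eq.~\eqref{eq:key}. Each $X_{lk}$ is linear in the centered matrix
$W_k$, so $\E Q=0$.

\emph{Factorization.} The entries of $W_k$ and $W_l$ are independent and
centered. For fixed $a,P,y$ and $a',P',y'$, this gives
\[
\E\big((a^\top W_kPW_ly)(a'^\top W_kP'W_ly')\big)
=v_lv_k\,\langle a,a'\rangle\langle P,P'\rangle\langle y,y'\rangle .
\]
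Apply this to $f^2$, $X_{lk}f$ and $X_{lk}^2$, conditionally on the three
independent blocks. The first case reads
$V=v_lv_k\,\E\|a_k\|^2\,\E\|P_{lk}\|^2\,\E\|y_{l-1}\|^2$. Since
$\langle\phi(M),M\rangle=\tr((M^\top M)^2)$ and
$\|\phi(M)\|^2=\tr((M^\top M)^3)$, the other two become
\begin{equation}\label{eq:factor}
\E(X_{lk}f)=\frac{V^2}{v_lv_k}\,q(a_k)\,q(P_{lk})\,q(y_{l-1}),\qquad
\sqrt{\E X_{lk}^2}=\frac{V^{3/2}}{v_lv_k}\,t(a_k)\,t(P_{lk})\,t(y_{l-1}).
\end{equation}

\emph{The blocks.} We build each block one factor at a time, using
Lemma~\ref{lem:1}. The vectors $y_{l-1}$ and $a_k$ start from $y_0$ and
$a_L=1$, for which $s=1$. Their factors have $n_1,\dots,n_{l-1}$ rows and
$n_{L-1},\dots,n_k$ rows, respectively. So
\begin{equation}\label{eq:outer}
t(y_{l-1})\le s(y_{l-1})\le e^{9\kappa\beta_{1l}},\qquad
t(a_k)\le s(a_k)\le e^{9\kappa\beta_{kL}} .
\end{equation}
The matrix $P_{lk}$ starts from the identity of size $n_l$, for which
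$q=t=1/n_l$ and $s=1$. Its factors have $n_{l+1},\dots,n_{k-1}$ rows. So
\[
t(P_{lk})\le6\beta_{lk}\,e^{9\kappa\beta_{lk}},\qquad
q(P_{lk})\ge1-\prod_{i=l}^{k-1}\Big(1-\frac1{n_i}\Big)
\ge1-e^{-\beta_{lk}}\ge\frac{\beta_{lk}}{1+\beta}.
\]

\emph{Summation.} Insert these bounds in Eq.~\eqref{eq:factor}, together with
$q(a_k),q(y_{l-1})\ge1$ and $\beta_{1l}+\beta_{lk}+\beta_{kL}=\beta$. The
Cauchy--Schwarz and triangle inequalities give
\[
\frac{2V^{3/2}S}{1+\beta}\le\frac{\E(Qf)}{\sqrt V}\le\sqrt{\E Q^2}
\le2\sum_{l<k}\sqrt{\E X_{lk}^2}\le12\,e^{9\kappa\beta}\,V^{3/2}S .\qedhere
\]
\end{proof}

For $g^{u\top}\hat H^vg^u$, the only change in the formula for $X_{lk}$ is
that $\phi(y_{l-1})$ becomes
$y^u_{l-1}\langle y^u_{l-1},y^v_{l-1}\rangle$. By H\"older's inequality, the
mean squared norm of this vector is at most
$(\E\|y^u_{l-1}\|^6)^{2/3}(\E\|y^v_{l-1}\|^6)^{1/3}$. Eq.~\eqref{eq:outer}
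holds for both inputs, so the zero mean and the upper bound follow as before.

\section{Proof of Thm.~2}
\begin{proof}
We have $\|g\|^2=\sum_l\xi_l$, where $\xi_l=\|a_l\|^2\|y_{l-1}\|^2$. From
$f=a_l^\top W_ly_{l-1}$ we get $\E\xi_l=V/v_l$. By independence and
Eq.~\eqref{eq:outer}, which is valid for all $1\le l,k\le L$,
\[
(\E\xi_l^2)^{1/2}\le(\E\xi_l^3)^{1/3}
=\big(s(a_l)\,s(y_{l-1})\big)^{2/3}\,\E\xi_l\le e^{6\kappa\beta}\,\E\xi_l .
\]
The triangle inequality gives
$\operatorname{Var}(\|g\|^2)\le K^2(e^{12\kappa\beta}-1)$, and Chebyshev's
inequality gives the bound on $\delta$.

The events $|f|>1$, $\|g\|^2\le K-\eta/\alpha$ and $\lambda|Q|>\eta K/2$ have
probabilities at most $V$, $\delta$ and $4\lambda^2\E Q^2/(\eta^2K^2)$,
respectively. If none of them occurs, then $\|g\|^2>K-\eta/\alpha>K/2$, and
\[
\hat g^\top\mathcal H\hat g
=\mathcal L''(f)\|g\|^2+\mathcal L'(f)\frac{Q}{\|g\|^2}
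>(\alpha K-\eta)-\eta=\epsilon .\qedhere
\]
\end{proof}

\end{document}
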